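# Recovering the Ego Community via Iterated Mutual Friend Counts: One Logarithm per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to find a user's community is to keep the friendships that have many mutual friends and follow them outward. We determine how much is gained by recounting mutual friends among the kept friendships. We work in the balanced stochastic block model with a fixed number of communities and within- and between-community edge probabilities $w>b$ in a fixed ratio. For every fixed $t\ge2$, we show that $t$ rounds of counting recover the ego's community exactly once $nw^2$ exceeds an explicit constant times the $t$-fold iterated logarithm of $n$. The constant is sharp. Below it, exact recovery is impossible for every rule that judges each edge by the unlabeled graph within $t$ triangle-steps of it and then follows the accepted edges. For these rules, $\Theta(\log^* n)$ rounds are necessary and sufficient when $nw^2$ is a large constant, and no number of rounds suffices when it is a small constant.

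## 1 Introduction

Mutual friend counts are among the cheapest local statistics of a large social network. Kim and Rinaldo [10] use them to decide which friends of a given node, the ego, share its community. They analyze their `Mutual-Friends` algorithm in a stochastic block model (SBM) with fixed edge probabilities. They also propose it as a primitive to be iterated, and their simulations recover most of the ego's community by following accepted friendships outward. We ask how sparse the network can be before this approach stops working.

The guarantees we know of for keeping high-count edges and following them concern a single round of counting. Rohe and Qin [11] analyze that procedure for a small dense block in a sparse graph. Tsourakakis, Pachocki and Mitzenmacher [14] show that it recovers a planted bisection whose expected counts are of order $\log^2n$. Galhotra et al. [9] study triangle counting in a geometric block model. Repeated counting is also familiar, since repeating one fixed cutoff produces Cohen's truss [8]. We are not aware of an earlier result relating the number of rounds to the density needed for recovery.

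Our main result gives this relation for the balanced symmetric SBM. One round needs expected counts of order at least $\log n$. Two rounds need order $\log\log n$, three need order $\log\log\log n$, and so on, and from two rounds onward we find the sharp constant. The algorithm only compares counts to cutoffs. The matching lower bound allows arbitrary messages between edges that share a triangle. Tradeoffs between rounds and iterated logarithms are known in communication complexity [12] and adaptive sampling [2], where the parameters also grow as a tower.

The lower bounds concern this family of methods. With unrestricted use of the graph, exact recovery is possible at logarithmic degree [1]. For link prediction, a cleaning pass over common neighbors, which also lies outside our family, works on sparser graphs [13].

## 2 The `Iterated-Mutual-Friends` Algorithm

In each round of Algorithm 1, a mutual friend is counted only if both of its friendships were kept in the previous round. The case $t=1$ is the `LocalTrans` algorithm of [11].

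**Algorithm 1:** `Iterated-Mutual-Friends`

```
Data: Network G = (V, E); ego node v_0; cutoffs k_1, ..., k_t
Result: An estimate of the community containing v_0
begin
    E_0 <- E;
    for j = 1, ..., t do
        E_j <- { uv in E : at least k_j nodes z have uz, vz in E_{j-1} };
    end
    return the connected component of v_0 in (V, E_t);
end
```

### 2.1 Terminology

Fix an integer $Q\ge2$ and a ratio $r>1$. The labels $Z_1,\dots,Z_n$ are independent and uniform on $[Q]$. Given the labels, edges appear independently, with probability $\pi_{qq}=w$ within a community and $\pi_{qq'}=b=w/r$ between communities. The ego $v_0$ is a fixed node. Our density parameter is
$$\mu:=nw^2 .$$
A pair of nodes has *type* 1 if its labels agree and type 0 otherwise. A pair of type $i$ has about $\lambda_i:=a_i\mu$ mutual friends on average, where
$$a_1=\frac{r^2+Q-1}{Qr^2},\qquad a_0=\frac{2r+Q-2}{Qr^2},\qquad 0<a_0<a_1\le1 .$$
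Write $\ell_1=\log n$ and $\ell_{j+1}=\log\ell_j$. Then $\log^*n$ is the least $j$ with $\ell_j\le1$.

For an edge $uv$, let $H_0(u,v)$ be that edge alone. Form $H_{j+1}(u,v)$ by adding every triangle of $G$ that contains an edge of $H_j(u,v)$. The *view* of depth $t$ is $H_t(u,v)$, taken up to isomorphisms that fix $u$ and $v$.

A *rule of depth $t$* is any set $\mathcal A$ of views. It may depend on $n$ and on the model parameters. Node $u$ *accepts* its neighbor $v$ if $H_t(u,v)\in\mathcal A$, and the output is the set of nodes reachable from $v_0$ through acceptances. The rule *succeeds* if the probability that its output equals $\{v:Z_v=Z_{v_0}\}$ tends to one. It *fails* if that probability tends to zero.

Suppose that all oriented edges start in the same state, and that in each round an edge updates its state as an arbitrary function of its own state and the multiset of states on its triangles. By induction, the state after $t$ rounds is determined by the view of depth $t$. Every such scheme, including Algorithm 1, is therefore a rule of depth $t$. Schemes that also use node degrees, or aggregate over all edges at a node, are not covered. Examples are the ego-specific cutoff of [10] and the full architecture of [4].

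## 3 Statistical Analysis of `Iterated-Mutual-Friends`

For $s>0$, define
$$\psi(s):=a_1^{1+s}a_0^{-s}-(1+s)a_1+sa_0>0,\qquad c_t:=\frac1{2\,\psi(2^{-t})}.$$
Here $\mu\psi(s)/s$ is the Rényi divergence of order $1+s$ between $\mathrm{Poi}(\lambda_1)$ and $\mathrm{Poi}(\lambda_0)$.

**Theorem 1.** *Fix $Q\ge2$, $r>1$, $t\ge2$ and $c>0$, and let $nw^2=c\,\ell_t$.*

*(a) If $c>c_t$, then Algorithm 1 succeeds in $t$ rounds, with cutoffs that depend only on $n,t,c,r,Q$.*

*(b) If $c<c_t$, then every rule of depth $t$ fails.*

For example, $Q=2$ and $r=10$ give $c_2\approx3.3$ and $c_3\approx8.0$. The next two subsections explain the theorem informally. The proofs follow the references.

### 3.1 Choosing the Cutoffs

Each node has about $n^{1/2}$ edges, so a community can stay connected after losing almost all of them. It is enough to keep a fraction slightly above $n^{-1/2}$ of the within-community edges. The roughly $n^{3/2}$ between-community edges must all go.

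Suppose that, after some round, the two types of edge are kept with probabilities $e^{-\rho K}$ and $e^{-(1+\rho)K}$. Every triangle on a between-community edge contains a second such edge. A further round with a large cutoff $k$ therefore has the approximate effect
$$K\longmapsto kK,\qquad \rho\longmapsto2\rho+\frac{\log k}{K}.$$
We must finish with $K$ of order $\log n$ and $\rho<1/2$. Since $k$ can be exponential in $K$, each round gains one exponential. The doubling of $\rho$ produces the $2^{-t}$ in $c_t$.

### 3.2 Why No Other Rule Does Better

A rule that connects a community accepts order $n$ edges. To make no false acceptance, it needs that many edges whose views have likelihood ratio $n^{1-o(1)}$ or more. We bound the logarithm of the $s$-th moment of this ratio at depth $j+1$ by the square of its $(s/2)$-th moment at depth $j$, up to a factor of order $\mu$. Starting from $s$ just above $1/2$ and descending to depth one gives the same constant $c_t$.

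The argument also confirms that the first logarithm cannot be saved without recounting.

**Remark 1.** *If $nw^2=c\log n$ with $0<c<1/(2\psi(1))$, then every rule of depth one fails.*

## 4 Recovering the Ego Community from Bounded Expected Counts

When $\mu$ is constant, the counts of the two types of edge have overlapping limiting distributions. Exact recovery can still be achieved if the number of rounds grows very slowly.

**Theorem 2.** *Fix $Q\ge2$ and $r>1$, and let $\mu=nw^2$ be a positive constant.*

*(a) For every $\varepsilon>0$ there is $\mu_1=\mu_1(\varepsilon,Q,r)$ such that, if $\mu\ge\mu_1$, Algorithm 1 with suitable cutoffs succeeds in at most $(1+\varepsilon)\log^*n$ rounds.*

*(b) There is $C=C(\mu,Q,r)$ such that every rule of depth at most $\log^*n-C$ fails.*

*(c) There is $\mu_0=\mu_0(Q,r)>0$ such that, if $\mu\le\mu_0$, every rule fails, whatever its depth $t=t(n)$.*

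Growing cutoffs are essential to part (a). A fixed cutoff, as in the truss, is much slower.

**Remark 2.** *If $\mu$ is constant and all cutoffs are at most a constant $k\ge1$, then Algorithm 1 fails for $t\le\log\log n/(2\log(2k))$.*

## 5 Conclusions

For methods that judge edges by their triangle neighborhoods and follow the accepted ones, the sparsest workable density in the balanced symmetric SBM is $w\asymp n^{-1/2}$. Each round of recounting takes another logarithm of the factor separating $nw^2$ from this limit. For fixed $t\ge2$, plain cutoffs reach the same threshold as the best rule of the same depth.

The results are asymptotic, the convergence is very slow, and the cutoffs use the model parameters. We do not know whether a single critical constant separates parts (a) and (c) of Theorem 2. Unbalanced communities also remain open.

## Proof of Theorem 1

Throughout, $\mu$ is bounded away from zero and $\mu=O(\log n)$, so $w=n^{-1/2+o(1)}$. We condition on labels for which every community has $(1+O(n^{-1/3}))n/Q$ nodes, which holds with probability $1-o(1)$. We write $\mathbb P_{uv}$ for probability conditional also on $uv\in E$.

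We use four standard inequalities for independent edge indicators.

- **Harris [7].** An increasing event and a decreasing event are negatively correlated.
- **BK [5].** The probability that several increasing events are witnessed by disjoint edge sets is at most the product of their probabilities.
- **Efron–Stein [7].** $\operatorname{Var}X\le\sum_f\mathbb E(X-X^f)_+^2$, where $X^f$ is $X$ with the pair $f$ resampled.
- **Talagrand [7].** $\mathbb P(\mathcal E)\,\mathbb P(d(G,\mathcal E)\ge x)\le e^{-x^2/4}$, where $d(G,\mathcal E)=\sup_{\xi\ge0,\|\xi\|_2\le1}\min_{G'\in\mathcal E}\sum_{f\in G\triangle G'}\xi_f$.

Let $S=n^{o(1)}$. Let $\Omega$ be the event that all degrees are at most $2nw$ and that, for every pair $f$, the view of $f$ in $G+f$ has at most $S$ nodes. We say that *views are small* if $\mathbb P(\Omega^c)=O(n^{-7})$. In that case $\mathbb P_{uv}(|V(H_t)|>S)=O(n^{-7})$ as well.

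Views are small whenever $t\le\log\log n$, with $S=(\log n)^{3t}$. Indeed, a pair has at least $k$ mutual friends with probability at most $\mu^k/k!$. So with probability $1-n^{-\omega(1)}$ no pair has more than $\log^2n$, and each layer multiplies the number of edges by at most $2\log^2n+3$. The degree condition follows from Chernoff's bound. We use this $S$ except in Theorem 2(c).

An edge $f$ lies in the view of $f'$ exactly when $f'$ lies in the view of $f$. Hence, on $\Omega$, each view has at most $S^2$ edges, and each pair $f$ lies in the views of at most $S^2$ edges of $G+f$.

### The law of a view

We compare views with a labeled version of the Poisson tree of [3]. Start with a root edge of type $i$. An edge $xy$ with labels $q,q'$ receives, independently for each label $q''$, a $\mathrm{Poi}(n\pi_{qq''}\pi_{q''q'}/Q)$ number of new nodes with label $q''$. Each such *child* $z$ comes with two *attaching edges* $xz,yz$, which reproduce in turn.

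Let $P_t^i$ be the law of the unlabeled graph after $t$ generations, and call its possible values *tree views*. By the tail bound above, for $t\le\log\log n$ this graph has at most $S$ nodes with probability $1-n^{-\omega(1)}$.

For any possible view $H$ of depth $t$, let $H^\circ$ be its part of depth $t-1$, and put
$$p_i(H):=\frac{(n/Q)^{|V(H)|-2}}{\operatorname{aut}(H)}\sum_\tau\ \prod_{xy\in E(H)\setminus\{uv\}}\pi_{\tau(x)\tau(y)}\prod_{xy\in E(H^\circ)}e^{-\lambda_{\mathrm{type}(xy)}} .$$
The sum is over labelings $\tau$ that extend a fixed root labeling of type $i$. Automorphisms are required to fix $u$ and $v$. Changing only $\tau(v)$ and comparing terms gives
$$p_1(H)\le(re^\mu)^{|E(H)|}\,p_0(H).\tag{1}$$

**Lemma 1.** *Uniformly over pairs $uv$ of type $i$ and views $H$ with at most $S$ nodes, $\mathbb P_{uv}(H_t=H)=(1+o(1))p_i(H)$. For tree views, $p_i(H)=P_t^i(H)$.*

*Proof.* Fix a rooted copy of $H$ on nodes of $G$, with labeling $\tau$. This copy is the view exactly when its edges are present and every triangle on an edge of $H^\circ$ lies in the copy. With probability $1-O(S^2w)$ there are no further edges among its nodes.

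Independently, each outside node $z$ forms a triangle on an edge of $H^\circ$ with probability
$$\sum_{xy\in E(H^\circ)}\pi_{\tau(x)Z_z}\pi_{\tau(y)Z_z}+O(S^4w^3),$$
because two distinct edges cover at least three nodes. So the probability that no outside node does so is $\exp\{-\sum_{xy\in E(H^\circ)}\lambda_{\mathrm{type}(xy)}+o(1)\}$. There are $(1+o(1))(n/Q)^{|V(H)|-2}$ embeddings with labeling $\tau$, and each copy arises from $\operatorname{aut}(H)$ embeddings. This proves the first claim.

In the tree, the ordered pairs $(T',T'')$ of subtrees at the root's children form a Poisson process with some intensity $\nu$ of total mass $\lambda_i$. A configuration with multiplicities $k(T',T'')$ has probability $e^{-\lambda_i}\prod\nu(T',T'')^k/k!$ and has $\prod k!\,(\operatorname{aut}T'\operatorname{aut}T'')^k$ automorphisms. The second claim follows by induction on $t$. □

Views that are not trees can have total probability $n^{-1/2+o(1)}$, which is too large to ignore. We control them by an exploration.

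Start with $U=\{u,v\}$ and process the edges of $H_{t-1}$ layer by layer. To process $xy$, ask of each $z\notin U$ in turn whether it is adjacent to both $x$ and $y$. If so, add $z$ to $U$ as a *child* of $xy$, with attaching edges $xz,yz$. Then reveal its other pairs into $U$ one at a time, and call any edges found in this step *extra*. Halt if more than $S$ nodes are found. If the exploration does not halt, it ends with $U=V(H_t)$. If it also finds no extra edge, the view is a tree view.

**Lemma 2.** *Under $\mathbb P_{uv}$, for every $m\ge1$:*

1. *There are at least $m$ extra edges with probability at most $(S^2w)^m$.*
2. *There is both an extra edge and an edge with at least $m$ children with probability at most $S^4w\mu^m/m!$.*
3. *The first $3m$ processed edges have at least $m$ children in total with probability at most $(3e\mu)^m$.*

*Proof.* At every step, the history fixes the revealed pairs and imposes a decreasing condition on the rest. By Harris's inequality, each question is answered positively with conditional probability at most $w^2$, and each further pair is an edge with conditional probability at most $w$.

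The answers are therefore dominated by mutually independent Bernoulli variables: $n$ with mean $w^2$ for each of at most $S^2$ processed edges, and at most $S^2$ with mean $w$. All three claims are union bounds for these variables. □

### The lower bound

**Lemma 3.** *Suppose views are small and $\delta>0$ is fixed. Let $\mathcal A$ satisfy $\mathbb P_{uv}(H_t\in\mathcal A)\ge n^\delta/(n^2w)$ for all pairs of type 0. Then every rule containing $\mathcal A$ fails.*

*Proof.* Let $X$ count the edges $uv$ with $Z_u=Z_{v_0}\ne Z_v$ and $H_t(u,v)\in\mathcal A$. If $X>0$, an output that contains the ego's community also contains an outsider. The mean of $X$ is at least a constant times $n^\delta$.

Let $N_f$ be the number of counted edges that disappear or change their view when the pair $f$ is flipped. Each of them has $f$ in its view in $G+f$, so $N_f\le S^2$ on $\Omega$.

On $\Omega$, a given view can change in only two ways. One of its at most $S^2$ edges is deleted, or one of at most $4nwS^2$ pairs that close a triangle on it is inserted. Resampling inserts a given pair with probability at most $w$. Thus, on $\Omega$,
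$$\sum_f\mathbb P(f\text{ flips}\mid G)\,N_f\le S^2(1+4\mu)X .$$
Efron–Stein now gives
$$\operatorname{Var}X\le S^4(1+4\mu)\,\mathbb EX+n^6\,\mathbb P(\Omega^c)=o((\mathbb EX)^2),$$
and Chebyshev's inequality finishes the proof. □

**Lemma 4.** *Suppose views are small. Fix $\delta\in(0,1)$ and let $\mathcal B=\{H:p_1(H)>n^{1-\delta}p_0(H)\}$. If $\mathbb P_{uv}(H_t\in\mathcal B)=o(1/(nw))$ uniformly over pairs, then every rule of depth $t$ fails.*

*Proof.* Let $\mathcal A'$ consist of the accepted views that lie outside $\mathcal B$ and have at most $S$ nodes. All other views account for $o(n)$ acceptances in expectation. Put $\theta=\max\{p_0(\mathcal A'),p_1(\mathcal A')\}$.

If $n^2w\theta\le n^{1-\delta/2}$, then by Lemma 1 the expected total number of acceptances is $o(n)$. The output then has $o(n)$ nodes with probability $1-o(1)$. Otherwise
$$p_0(\mathcal A')\ge n^{\delta-1}\theta\ge n^{\delta/2}/(n^2w),$$
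and Lemmas 1 and 3 apply. □

Let $L_j=dP_j^1/dP_j^0$ and $\Lambda_j=\max\{L_j,1/L_j\}$. Write $\mathbb E^i$ for expectation on the tree with root type $i$, and set
$$M_j(s):=\max_{i\in\{0,1\}}\mathbb E^i\Lambda_j^s .$$
Then $M_0=1$, and $M_j(s)\ge1$ is nondecreasing in $s$.

**Lemma 5.** *For $0<s\le1$ and $C_0=r+Q+1$,*
$$M_1(s)\le2e^{\mu\psi(s)},\qquad M_{j+1}(s)\le2\exp\{C_0\,\mu\,M_j(s/2)^2\}.$$

*Proof.* By Jensen's inequality, $\mathbb E^1L_j^{-s}\le1$ and $\mathbb E^0L_j^s\le1$. Hence
$$M_j(s)\le1+\max\{\mathbb E^1L_j^s,\ \mathbb E^0L_j^{-s}\}.$$

At depth one the view is a Poisson count. So $\mathbb E^1L_1^s=e^{\mu\psi(s)}$ and $\mathbb E^0L_1^{-s}=e^{\mu\tilde\psi(s)}$, where $\tilde\psi$ is $\psi$ with $a_0$ and $a_1$ exchanged. Writing $a_1/a_0=e^{2x}$,
$$\psi(s)-\tilde\psi(s)=2a_0e^x\big[\sinh((1+2s)x)-(1+2s)\sinh x\big]\ge0 .$$
This proves the first bound.

At depth $j+1$, the pairs of subtrees at the root's children form a Poisson process. With $P^i=P_j^i$, its intensities for the two root types are
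$$\nu^1=\tfrac{nb^2}{Q}\big[r^2\,P^1\!\otimes\!P^1+(Q-1)\,P^0\!\otimes\!P^0\big],$$
$$\nu^0=\tfrac{nb^2}{Q}\big[r\,P^1\!\otimes\!P^0+r\,P^0\!\otimes\!P^1+(Q-2)\,P^0\!\otimes\!P^0\big].$$
If the two subtrees have likelihood ratios $L',L''$, then
$$\Gamma:=\frac{d\nu^1}{d\nu^0}=\frac{r^2L'L''+Q-1}{r(L'+L'')+Q-2}.$$
The numerator and denominator are both at least $2r\sqrt{L'L''}$, and the numerator also exceeds $Q-2$. Therefore
$$\Gamma\le\frac r2\sqrt{L'L''}+\frac{Q-1}{2r\sqrt{L'L''}},\qquad\frac1\Gamma\le\frac{L'+L''}{2\sqrt{L'L''}}+1 .$$
Both bounds are at most $(r+Q)\sqrt{\Lambda'\Lambda''}$. Each $\nu^i$ is a mixture of product measures with total mass at most $\mu$, so
$$\int\Gamma^{\pm s}\,d\nu^i\le(r+Q)\,\mu\,M_j(s/2)^2 .$$
Finally $L_{j+1}=e^{\lambda_0-\lambda_1}\prod\Gamma$, with the product taken over the children. The exponential formula for Poisson processes gives
$$\mathbb E^1L_{j+1}^s\le\exp\Big\{\int\Gamma^s\,d\nu^1\Big\},\qquad\mathbb E^0L_{j+1}^{-s}\le\exp\Big\{\mu+\int\Gamma^{-s}\,d\nu^0\Big\}.\qquad\square$$

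**Lemma 6.** *Suppose that $t=1$, or that $t\le\log^*n$ and $\mu=O(\log\log n)$. If $M_t(s)\le n^{\gamma+o(1)}$ for fixed $s\le1$ and $0\le\gamma<s-1/2$, then every rule of depth $t$ fails.*

*Proof.* Choose $\delta>0$ with $s(1-\delta)-\gamma>1/2$. We check the hypothesis of Lemma 4. Views with more than $S$ nodes have probability $O(n^{-7})$. By Lemma 1 and Markov's inequality, the remaining tree views in $\mathcal B$ have probability at most $n^{\gamma-s(1-\delta)+o(1)}=o(1/(nw))$. For $t=1$ all views are tree views, and we are done.

Otherwise put $m=\lceil(\log\log n)^2\rceil$. Since $\log S=o(m)$, we have $S^4\mu^{m+1}/m!\to0$, and so
$$(S^2w)^4+S^4w\mu^m/m!=o(1/(nw)).$$
By Lemma 2, outside an event of this probability, an exploration that finds an extra edge finds at most three, and gives every edge fewer than $m$ children. In that case
$$|E(H_j)|\le2|V(H_j)|,\qquad|V(H_{j+1})|\le(1+2m)|V(H_j)| .$$
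The view then has at most $4(1+2m)^t=(\log n)^{o(1)}$ edges. By (1) it has $p_1/p_0\le n^{o(1)}$, so it is not in $\mathcal B$. □

*Proof of Theorem 1(b).* Since $c<c_t$, we can fix $s\in(1/2,1]$ and $\eta>0$ with $2c\,\psi(2^{1-t}s)=1-\eta$. Put $s_j=2^{j-t}s$. By Lemma 5,
$$M_1(s_1)^2\le4\,\ell_{t-1}^{1-\eta},\qquad\log M_2(s_2)=O(\ell_t\,\ell_{t-1}^{1-\eta})=o(\ell_{t-1}).$$
Suppose $\log M_j(s_j)=o(\ell_{t-j+1})$ for some $2\le j<t$. Then both $M_j(s_j)$ and $\mu$ are $\ell_{t-j}^{o(1)}$, and Lemma 5 gives $\log M_{j+1}(s_{j+1})=o(\ell_{t-j})$. By induction $M_t(s)=n^{o(1)}$, and Lemma 6 applies. □

*Proof of Remark 1.* Lemma 5 gives $M_1(1)\le2n^{c\psi(1)}$. Apply Lemma 6 with $s=1$. □

### The upper bound

Given cutoffs $k_j>10$, put $h_j=k_j-10$. Let $y_1=\mathbb P(\mathrm{Poi}(\lambda_1)\ge k_1)$. Let $\alpha_1$ be the largest probability that a pair has at least $h_1$ mutual friends, and let $\beta_1$ be the same maximum over pairs of type 0. For $j\ge2$, define
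$$y_j=\mathbb P\big(\mathrm{Poi}(\mu y_{j-1}^2/Q)\ge k_j\big),\qquad\alpha_j=\min\Big\{1,\frac{(\mu\alpha_{j-1}^2)^{h_j}}{h_j!}\Big\},\qquad\beta_j=\frac{(\mu\alpha_{j-1}\beta_{j-1})^{h_j}}{h_j!}.$$
If $\mu\ge Q$, then $y_j\ge\mathbb P(\mathrm{Poi}(y_{j-1}^2)=k_j)$, and so
$$\log(1/y_j)\le k_j\big(2\log(1/y_{j-1})+\log k_j+1\big).\tag{2}$$

**Lemma 7.** *Let $t\le\log\log n$. If $\beta_t\le n^{-3/2-\delta}$ and $y_t\ge n^{-1/2+\delta}$ for a fixed $\delta>0$, then Algorithm 1 succeeds.*

*Proof.* **No between-community edge is kept.** Let $F_1(x,y)$ be the event that $x,y$ have at least $h_1$ mutual friends. Let $F_j(x,y)$ be the event that there are $h_j$ nodes $z$ for which all $4h_j$ events
$$\{xz\in E\},\quad\{yz\in E\},\quad F_{j-1}(x,z),\quad F_{j-1}(y,z)$$
are witnessed by disjoint edge sets. If $xy$ has type 0, then so does $xz$ or $yz$. By BK, a union bound over the nodes $z$, and induction, $\mathbb P(F_j(x,y))$ is at most $\alpha_j$ for all pairs and at most $\beta_j$ for pairs of type 0.

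Since $n^2w(S^2w)^4\to0$, Lemma 2 shows that with probability $1-o(1)$ the event $\Omega$ holds and every edge's exploration finds at most three extra edges. Consider such an exploration, from $uv$.

Call a triangle in $G[U]$ *regular* if it consists of a child and its parent edge. A node with $k$ extra edges to earlier nodes is the last-found node of at most $\binom{k+2}2-1$ irregular triangles. So there are at most nine irregular triangles in all. Each edge attaches at most one child. Hence all but at most ten of the triangles on a processed edge come from that edge's own children.

By induction on $j$, if $xy\in E_j$ lies in $H_{t-j}(u,v)$, then the edges descended from $xy$ witness $F_j(x,y)$. The witnesses are disjoint because distinct attaching edges of its children have disjoint sets of descendants. So $uv\in E_t$ implies that $\{uv\in E\}$ and $F_t(u,v)$ occur disjointly. The probability that this happens for some pair of type 0 is at most $n^2w\beta_t\to0$.

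**The ego's community stays connected.** In the tree with root type 1, say that an edge passes level 1 if it has at least $k_1$ children. Say that it passes level $j$ if at least $k_j$ children from its own community have both attaching edges passing level $j-1$. The root passes level $t$ with probability $y_t$, and in that case Algorithm 1 keeps it. By Lemma 1, $\mathbb P_{uv}(uv\in E_t)\ge y_t/2$ for pairs of type 1.

Let $W$ be a nonempty subset of the ego's community containing at most half of it. Let $Y$ count the edges of $E_t$ from $W$ to the rest of that community. Then $\mathbb EY\ge c'|W|n^\delta$ for a constant $c'>0$. Since $Y\le n^2$,
$$\mathbb P\big(\Omega\cap\{Y\ge\mathbb EY/2\}\big)\ge\frac{\mathbb EY}{2n^2}-\mathbb P(\Omega^c)\ge n^{-2}.$$

We now pass to edge-disjoint witnesses, a device from [6]. On the event above, a greedy choice gives $m\ge\mathbb EY/(2S^4)$ counted edges with pairwise edge-disjoint views. The set $E_t$ is increasing in $G$, so every graph with $Y=0$ lacks an edge from each of these views. Equal weights on their at most $mS^2$ edges show that $d(G,\{Y=0\})\ge\sqrt m/S$. By Talagrand's inequality,
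$$\mathbb P(Y=0)\le n^2\exp\{-\mathbb EY/(8S^6)\}\le\exp\{-|W|n^{\delta/2}\}.$$
There are at most $n^k$ sets $W$ of size $k$, so a union bound completes the proof. □

*Proof of Theorem 1(a).* Put
$$s=2^{-t},\qquad\kappa=a_1(a_1/a_0)^s,\qquad I_i=\kappa\log(\kappa/a_i)-\kappa+a_i,\qquad D=I_0-I_1 .$$
Then $\kappa>a_1$, and direct substitution gives $sD-I_1=\psi(s)$. In particular $D>0$, and $c>c_t$ is equivalent to
$$\rho:=\frac{2I_1+1/c}{4sD}<\frac12 .$$
Set $K_1=D\mu$ and $K_j=k_jK_{j-1}$ for $j\ge2$, where
$$k_1=\lceil\kappa\mu\rceil,\qquad k_j=\lceil\ell_{t-j+1}\rceil\quad(1<j<t),\qquad k_t=\Big\lceil\frac{2\log n}{(1+2\rho)K_{t-1}}\Big\rceil .$$
Since $K_{t-1}=(\log n)^{o(1)}$, all cutoffs diverge, and $\log k_j\sim\ell_{t-j+2}$ for $2\le j\le t$. Consequently
$$\frac{\log k_2}{K_1}\to\frac1{cD},\qquad\frac{\log k_j}{K_{j-1}}\to0\quad(j\ge3),\qquad\frac{\log\mu}{K_1}\to0.\tag{3}$$

Let $\rho_1=I_1/D$, $\rho_2=2\rho_1+1/(cD)$, and $\rho_j=2\rho_{j-1}$ for $j\ge3$, so that $\rho_t=\rho$. We claim that
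$$\log\frac1{y_j}\le(\rho_j+o(1))K_j,\qquad\log\frac1{\alpha_j}\ge(\rho_j-o(1))K_j,\qquad\log\frac1{\beta_j}\ge(1+\rho_j-o(1))K_j .$$
For $j=1$, the first bound is Stirling's formula. The other two are Chernoff bounds, since a count of type $i$ is a sum of independent indicators with mean $\lambda_i+o(1)$.

For $j\ge2$, the inequality $h!\ge(h/e)^h$ gives
$$\log(1/\alpha_j)\ge h_j\big(2\log(1/\alpha_{j-1})+\log h_j-1-\log\mu\big),$$
$$\log(1/\beta_j)\ge h_j\big(\log(1/\alpha_{j-1})+\log(1/\beta_{j-1})+\log h_j-1-\log\mu\big).$$
The claim follows by induction from these inequalities, (2), (3) and $h_j\sim k_j$.

Finally $K_t\sim2\log n/(1+2\rho)$. With $\zeta=2\rho/(1+2\rho)<1/2$, we obtain $y_t\ge n^{-\zeta-o(1)}$ and $\beta_t\le n^{-2+\zeta+o(1)}$. Lemma 7 applies. □

## Proof of Theorem 2

*Proof of (a).* Take $\mu$ large and $k_1=\lceil(\lambda_0+\lambda_1)/2\rceil$. By Chernoff's bound, $y_1\ge0.9$ and $\beta_1\le e^{-B_1}$, where $B_1:=4\log\mu$. Put $B_j=k_jB_{j-1}/2$. All cutoffs below are at least 40, so $h_j\ge3k_j/4$, and by induction
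$$\beta_j\le(\mu\beta_{j-1})^{h_j}\le\exp\{-\tfrac34B_{j-1}\cdot\tfrac34k_j\}\le e^{-B_j}.$$

Let $\eta=5^{-\log^*n}$. In a first phase, use the cutoff $k=\lceil\mu/(2Q)\rceil$ until the first round $J$ with $\eta B_J\ge4$. For large $\mu$ we have $\mathbb P(\mathrm{Poi}(0.81\mu/Q)\ge k)\ge0.9$, so $y_J\ge0.9$. Also $B_J=o(\log n)$, and for large $\mu$ and $n$,
$$J\le\frac{\log5}{\log(k/2)}\log^*n+O(1)\le\varepsilon\log^*n .$$

In a second phase, as long as $B_{j-1}<2\log n$, use
$$k_j=\min\big\{\lceil e^{\eta B_{j-1}}\rceil,\ 40\lceil(\log n)/B_{j-1}\rceil\big\}.$$
If the second term is the minimum, the phase ends with that round. Otherwise $\eta B_j\ge e^{\eta B_{j-1}}$. The phase therefore lasts at most $\log^*n$ rounds, and it ends at a round $t$ with $2\log n\le B_t\le60\log n$. In particular $\beta_t\le n^{-2}$.

Let $R_j=\log(1/y_j)/B_j$, so that $R_J\le\eta$. In the second phase $\log k_j+1\le\frac32\eta B_{j-1}$, and (2) gives $R_j\le4R_{j-1}+3\eta$. Hence
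$$R_t+\eta\le2\eta\,4^{\log^*n}\to0 .$$
So $y_t=n^{-o(1)}$, and Lemma 7 applies. □

*Proof of (b).* Choose a constant $A\ge1$ with $A\ge\log(4A)+2C_0\mu$, and put $x_j=A\,M_j(1)^2$. By Lemma 5 and $1\le M_j(1/2)\le M_j(1)$,
$$x_0=A,\qquad\log x_{j+1}\le\log(4A)+2C_0\mu M_j(1)^2\le x_j .$$
If $C$ is large enough, then $t\le\log^*n-C$ implies $\ell_{t+1}\ge A$. It follows that $M_t(1)\le x_t\le\log n$, and Lemma 6 applies with $s=1$. □

*Proof of (c).* Let $\mu\le1$, $m=\lceil\log n/(10(1+\log r))\rceil$ and $S=m+2$. By Lemma 2, the exploration finds at least 20 extra edges with probability at most $n^{-10+o(1)}$.

Otherwise its first $S$ nodes span at most $2m+20\le3m$ edges. It can then halt only if the first $3m$ processed edges have at least $m$ children. That has probability at most $(3e\mu)^m\le n^{-10}$ if $\mu_0$ is small enough.

Thus, at any depth, a view has at most $S$ nodes and $3m$ edges except with probability $O(n^{-9})$. A union bound over pairs shows that views are small. By (1), such views have $p_1/p_0\le(re)^{3m}\le n^{1/2}$. Lemma 4 applies with $\delta=1/2$. □

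*Proof of Remark 2.* We may take $k$ to be an integer. Let $T$ be the tree view in which every edge of generation less than $t$ has exactly $k$ children. Algorithm 1 accepts $T$. There are at most $(2k)^t\le\sqrt{\log n}$ such edges, so
$$P_t^0(T)\ge\Big(\min_i\mathbb P(\mathrm{Poi}(\lambda_i)=k)\Big)^{\sqrt{\log n}}=n^{-o(1)} .$$
Apply Lemmas 1 and 3 with $\mathcal A=\{T\}$. □
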